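\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}_n}
\newcommand{\IS}{\mathrm{IS}}
\newcommand{\hIS}{\widehat{\mathrm{IS}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Excess Risk of $\alpha$-Fair Insurance Pricing: A Proof Without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
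An insurer may be required to keep the premiums of protected groups within a fixed ratio of one another, while still covering the expected loss of every risk class. Zhang, Liu and Shi (2026) bound the excess risk of premiums learned under these two requirements. Their proof controls the solvency constraint by covering numbers and Dudley's entropy integral, and it controls the cost of fairness by capping premiums and redistributing the shortfall. We replace both arguments by pointwise inequalities. A solvent premium is solvent at each sampled risk class, so its empirical feasibility requires no concentration. Raising low premiums to a floor achieves fairness and leaves no shortfall. What remains is the textbook estimate for empirical risk minimization. The resulting proof needs no covering-number assumption, works with a smaller constraint slack, and reduces the coefficient of each term in the bound.
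\end{abstract}

\section{Introduction}

Insurance prices answer to two notions of fairness. The actuarial notion asks each policyholder to pay his or her expected loss. The solidarity notion asks policyholders who differ only in a protected attribute to pay the same amount. \citet{zhang2026} connect the two through a parameter $\alpha\in(0,1]$: within a risk class, every premium must be at least $\alpha$ times every other. They also require each class to collect enough to cover its own expected loss. The most accurate premium with both properties is their $\alpha$-Fair Individual Solvent Premium ($\alpha$-FISP).

In practice this premium has to be learned from claims data, and the solvency constraint itself has to be estimated. The main theorem of \citet[Theorem~4.5]{zhang2026} bounds the resulting excess risk by a Rademacher complexity term, a confidence term and a fairness bias. Neither constraint appears in the first two terms except through the class of fair premiums. Yet much of the proof is spent on a uniform law of large numbers for the solvency constraint.

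We give a proof that rests on two observations. First, the risk bound only requires that one fixed solvent premium be feasible for the empirical problem. Its estimated solvency margin is bounded below at every sample point, and the same lower bound survives averaging. Second, a premium that never falls below the expected loss is solvent whatever the group proportions are. The fairness bias can therefore be read off from the smallest fair premium of this kind, which has a one-line formula.

\section{Related Work}

\subsection{Constraints in Machine Learning}

Fairness constraints stated as expectations are usually transferred between population and sample by uniform convergence \citep{agarwal2018,donini2018}, and \citet{zhang2026} treat solvency in the same way. Constraints that hold almost everywhere behave differently. They are studied by \citet{chamon2020} and by \citet[Appendix~A]{boero2026}, and the latter point out that the empirical problem is then a relaxation of the population problem. Our feasibility step is this observation, adapted to a constraint that is known only through plug-in estimates.

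The probabilistic part of our proof is classical. It combines symmetrization, the contraction principle \citep{ledoux1991,meir2003} and the bounded differences inequality \citep{mcdiarmid1989}, as in \citet{bartlett2002} and \citet[Chapter~26]{shalev2014}. \citet{zhang2026} use the same tools for the squared loss, and we claim no novelty for this part.

\subsection{Fairness in Insurance Pricing}

\citet{lindholm2022} construct premiums free of direct and indirect discrimination, and \citet{hansen2026} quantify how protected-group requirements move a tariff away from risk-based prices. Outside insurance, \citet{xu2022} cap the ratio of personalized prices and show that a monopolist responds by clipping prices to an interval. The model and theorem considered here are due to \citet{zhang2026}, whose proof is the only earlier one we know of. We keep their decomposition into estimation error and fairness bias, as well as their algebraic splitting of the plug-in error. Our comparison premium differs from theirs. On a logarithmic scale, it is the familiar least Lipschitz majorant for the discrete metric \citep[cf.][]{mcshane1934}.

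\subsection{Our Contribution}

Our contribution is a shorter route to a known theorem. First, we remove the empirical process argument for solvency. The earlier proof forms the class of products of solvency margins and test functions, bounds its covering numbers, evaluates an entropy integral, applies symmetrization and concentration to this class, and takes a union bound. All of this is replaced by the single inequality~\eqref{eq:feasible}. Second, we replace the capping, redistribution and conditional variance calculation by the single inequality~\eqref{eq:floor-error}. Third, the shorter proof gives a stronger statement (Remark~\ref{rem:gains}). The only result we quote without proof is McDiarmid's inequality.

\section{Problem Formulation}

\subsection{Preliminaries}

Let $Z=(X,D,Y)$ consist of a risk class $X\in\cX$, a sensitive attribute $D$ with values in a finite set $\cD=\{d_1,\dots,d_{|\cD|}\}$, and a loss $Y\ge0$. Write
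\[
p_{k|x}:=\bbP(D=d_k\mid X=x),\qquad \mu_k(x):=\Ex[Y\mid X=x,D=d_k]\ge0 .
\]
A \emph{premium} is a measurable function $f:\cX\times\cD\to[0,\infty)$. The actuarial premium $(x,d_k)\mapsto\mu_k(x)$ is denoted by $\mu_D$. Given independent copies $Z_i=(X_i,D_i,Y_i)$, $i=1,\dots,n$, of $Z$, the risk and the empirical risk are
\[
\cR(f):=\Ex\bigl[(f(X,D)-Y)^2\bigr],\qquad
\cR_n(f):=\frac1n\sum_{i=1}^n\bigl(f(X_i,D_i)-Y_i\bigr)^2 .
\]
Since $\mu_D$ is a conditional mean, square-integrable $f$ and $Y$ satisfy
\begin{equation}\label{eq:pythagoras}
\cR(f)-\cR(\mu_D)=\Ex\bigl[(f(X,D)-\mu_D(X))^2\bigr].
\end{equation}

\subsection{$\alpha$-Fairness and Individual Solvency}

The next two definitions are those of \citet{zhang2026}.

\begin{definition}[$\alpha$-Fairness]
For $\alpha\in(0,1]$, a premium $f$ is \emph{$\alpha$-fair} if $f(x,d_k)\ge\alpha f(x,d_j)$ for all $x$, $j$ and $k$.
\end{definition}

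\begin{definition}[Individual Solvency]
A premium $f$ is \emph{individually solvent} if
\[
\IS_f(x):=\sum_k\bigl(f(x,d_k)-\mu_k(x)\bigr)p_{k|x}\ge0\qquad\text{for all }x .
\]
\end{definition}

Fix a hypothesis class $\cF$ of premiums. Let $\cF_\alpha$ be the set of its $\alpha$-fair members, and let $\cF_{\alpha,IS}$ be the set of those that are also individually solvent. With independent uniform signs $\sigma_i$, independent of the sample, the Rademacher complexity is
\[
\Rad(\cF_\alpha):=\Ex\sup_{f\in\cF_\alpha}\frac1n\sum_{i=1}^n\sigma_i f(X_i,D_i).
\]

\subsection{Constrained Optimization}

Let $\hat\mu_k(x)$ estimate $\mu_k(x)$, and let the probability vector $(\hat p_{k|x})_k$ estimate $(p_{k|x})_k$. Both may be fitted on the sample $Z_1,\dots,Z_n$. The estimated solvency margin is
\[
\hIS_f(x):=\sum_k\bigl(f(x,d_k)-\hat\mu_k(x)\bigr)\hat p_{k|x}.
\]
Given a class $\cT$ of test functions $t:\cX\to[0,1]$ and a slack $\eta_n$, the learned premium $\hat f=\hat f_{\alpha,IS}$ solves
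\begin{equation}\label{eq:erm}
\min_{f\in\cF_\alpha}\ \cR_n(f)
\qquad\text{subject to}\qquad
\frac1n\sum_{i=1}^n\hIS_f(X_i)\,t(X_i)\ge-\eta_n\quad\text{for all }t\in\cT .
\end{equation}
This is the estimator analyzed in \citet[Appendix~C.2]{zhang2026}. As there, we take the minimum to be attained, and we take $\hat f$ and the suprema over $\cF_\alpha$ to be measurable.

\section{Excess Risk of the Fair Pricing Optimization}

We first list the assumptions, all of which are among the hypotheses of the original theorem. We then introduce the comparison premium, state our bound, and recover the original bound from it. The proofs are in Appendix~\ref{app:proofs}.

\begin{assumption}[Boundedness]\label{ass:bounded}
We have $Y\le B$ a.s., and $f(X,D)\le B_f$ a.s.\ for each $f\in\cF$. Moreover, $0<\mu_{\min}\le\mu_D(X)\le\mu_{\max}$ a.s., and $p_{k|X}>0$ a.s.\ for each $k$. We put $M:=B+B_f$ and $R_\mu:=\mu_{\max}/\mu_{\min}$.
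\end{assumption}

\begin{assumption}[Plug-in Estimation Error]\label{ass:plugin}
For all $x$,
\[
\max_k|\hat\mu_k(x)-\mu_k(x)|\le\epsilon_\mu,\qquad \sum_k|\hat p_{k|x}-p_{k|x}|\le\epsilon_p .
\]
\end{assumption}

\begin{definition}[Floor Premium]
The \emph{floor premium} charges each group its expected loss, but never less than $\alpha$ times the largest expected loss in its risk class:
\[
g_\alpha(x,d_k):=\max\Bigl\{\mu_k(x),\ \alpha\max_j\mu_j(x)\Bigr\}.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:bounded} and~\ref{ass:plugin} hold. Fix $\alpha\in(0,1]$, $\delta\in(0,1)$ and $\eta_n\ge M\epsilon_p+\epsilon_\mu$, and set
\[
S_n:=4M\,\Rad(\cF_\alpha)+2M^2\sqrt{\frac{\log(1/\delta)}{2n}},
\qquad
b_\alpha:=(\alpha\mu_{\max}-\mu_{\min})_+ .
\]
\begin{enumerate}
\item[(i)] For each fixed $g\in\cF_{\alpha,IS}$, with probability at least $1-\delta$ we have $\cR(\hat f)-\cR(g)\le S_n$.
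\item[(ii)] If $g_\alpha\in\cF$, then with probability at least $1-\delta$ we have $\cR(\hat f)-\cR(\mu_D)\le S_n+b_\alpha^2$.
\end{enumerate}
\end{theorem}

The benchmark $f^*$ of the original theorem can be read in two ways, and we cover both. In Proposition~4.1 of \citet{zhang2026}, $f^*$ is the risk minimizer over $\cF_{\alpha,IS}$. In the proof of their theorem it is the unconstrained minimizer $\mu_D$, and that proof uses without comment that $\cF$ contains the comparison premium
\begin{equation}\label{eq:cap}
\tilde g_\alpha(x,d_k):=\mu_k(x)-c_k(x)+\sum_jc_j(x)p_{j|x},
\qquad
c_k(x):=\Bigl(\mu_k(x)-\frac1\alpha\min_j\mu_j(x)\Bigr)_+ .
\end{equation}
Under the second reading the bound is false without some condition of this kind (Appendix~\ref{ex:membership}).

\begin{corollary}[Theorem~4.5 of \citealp{zhang2026}]\label{cor:original}
Let Assumptions~\ref{ass:bounded} and~\ref{ass:plugin} hold. Fix $\alpha\in(0,1]$, $\delta\in(0,1)$ and any $C,V_F,V_T\ge0$, and let
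\[
\eta_n=M\epsilon_p+\epsilon_\mu+CM\Bigl(\sqrt{(V_F+V_T)/n}+\sqrt{\log(4/\delta)/n}\Bigr).
\]
Suppose that either \textup{(a)} $f^*$ minimizes $\cR$ over $\cF_{\alpha,IS}$, or \textup{(b)} $f^*=\mu_D$ and $\cF$ contains at least one of $g_\alpha$ and $\tilde g_\alpha$. Then with probability at least $1-\delta$,
\begin{equation}\label{eq:original}
\cR(\hat f)-\cR(f^*)\le8M\,\Rad(\cF_\alpha)+6M^2\sqrt{\frac{\log(4/\delta)}{2n}}
+\mu_{\max}^2\bigl[(R_\mu-1/\alpha)_+\bigr]^2 .
\end{equation}
\end{corollary}

\begin{remark}
In case (b), identity~\eqref{eq:pythagoras} shows that the bound also holds against any other benchmark, such as the risk minimizer over $\cF$. The condition $g_\alpha\in\cF$ is automatic when $\cF$ consists of all premiums bounded by $B_f$ and contains $\mu_D$, because $g_\alpha(x,\cdot)\le\max_j\mu_j(x)$. We include $\tilde g_\alpha$ only so that the corollary applies to every class to which the earlier proof applies.
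\end{remark}

\begin{remark}\label{rem:gains}
In the original theorem, $V_F$ and $V_T$ are exponents in assumed covering bounds for $\cF_\alpha$ and $\cT$, and $\inf_{x,k}p_{k|x}$ is assumed positive. Theorem~\ref{thm:main} needs neither assumption. The class $\cT$ may contain all test functions, and one may take $C=0$. The coefficients $8$ and $6$ become $4$ and $2$. Since
\begin{equation}\label{eq:compare}
b_\alpha=\alpha\mu_{\min}(R_\mu-1/\alpha)_+ ,
\end{equation}
the bias term $b_\alpha^2$ is $(\alpha/R_\mu)^2$ times the one in~\eqref{eq:original}. It is within a factor $4$ of the best possible bound in terms of $\alpha$, $\mu_{\min}$ and $\mu_{\max}$ (Appendix~\ref{ex:sharp}).
\end{remark}

\section{Conclusion}

The excess risk bound for $\alpha$-FISP follows from the standard analysis of empirical risk minimization and two pointwise inequalities. Chaining is unnecessary because the proof only transfers solvency from the population to the sample. Out-of-sample solvency of the learned premium, the subject of a separate result of \citet[Corollary~4.7]{zhang2026}, concerns the opposite direction and is not addressed here.

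\appendix

\section{Deferred Examples}

Neither example is used in the proofs. Both have a single risk class, which we drop from the notation.

\subsection{Corollary~\ref{cor:original} (b) Example}\label{ex:membership}

Let $D$ be uniform on $\{1,2\}$, and let $Y=D$, $\alpha=1$ and $\cT=\{1\}$, with exact plug-in estimates. Let $\cF$ consist of $\mu_D$ and the constant premium $4$. Every stated hypothesis of the original theorem holds, with $\mu_{\min}=1$ and $\mu_{\max}=2$. The only fair member of $\cF$ is the constant, so $\hat f=4$, $\Rad(\cF_\alpha)=0$ and $\cR(\hat f)-\cR(\mu_D)=13/2$. The right side of~\eqref{eq:original} tends to $4$ as $n\to\infty$. Thus a bound against $\mu_D$ needs a further condition on $\cF$, even when $\mu_D\in\cF$.

\subsection{Theorem~\ref{thm:main} (ii) Example}\label{ex:sharp}

Take two groups with expected losses $\mu_{\min}$ and $\mu_{\max}$ and probabilities $1/(1+\alpha)$ and $\alpha/(1+\alpha)$. An $\alpha$-fair premium $f=(f_1,f_2)$ has $f_1\ge\alpha f_2$, so
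\[
\Ex|f-\mu_D|\ge\frac{(f_1-\mu_{\min})+\alpha(\mu_{\max}-f_2)}{1+\alpha}
\ge\frac{\alpha\mu_{\max}-\mu_{\min}}{1+\alpha}.
\]
By~\eqref{eq:pythagoras} and Jensen's inequality, $\cR(f)-\cR(\mu_D)\ge b_\alpha^2/(1+\alpha)^2\ge b_\alpha^2/4$.

\section{Deferred Proofs}\label{app:proofs}

We write $Ph:=\Ex h(Z)$ and $P_nh:=\frac1n\sum_ih(Z_i)$. We use the inequality of \citet{mcdiarmid1989} in the following form. If a function $\Phi$ of $n$ independent variables changes by at most $c/n$ when any one variable is changed, then $\Phi\le\Ex\Phi+c\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.

\subsection{Theorem~\ref{thm:main} Proof}

\begin{proof}
\textbf{Step 1: a solvent premium is empirically feasible.}
Fix $g\in\cF_{\alpha,IS}$. Every group has positive conditional probability, so $\max_k|g(x,d_k)-\mu_k(x)|\le M$ for almost every $x$. Almost surely, this holds at $X_1,\dots,X_n$. At any such $x$,
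\begin{equation}\label{eq:feasible}
\begin{aligned}
\hIS_g(x)&=\IS_g(x)+\sum_k\bigl(g(x,d_k)-\mu_k(x)\bigr)(\hat p_{k|x}-p_{k|x})
+\sum_k\bigl(\mu_k(x)-\hat\mu_k(x)\bigr)\hat p_{k|x}\\
&\ge0-M\epsilon_p-\epsilon_\mu\ \ge\ -\eta_n .
\end{aligned}
\end{equation}
The lower bound $-\eta_n\le0$ is preserved by multiplying by $t(X_i)\in[0,1]$ and averaging. Hence, almost surely, $g$ is feasible in~\eqref{eq:erm} and $\cR_n(\hat f)\le\cR_n(g)$.

\medskip
\textbf{Step 2: bounding the estimation error.}
Let $\ell_f(x,d,y):=\min\{|f(x,d)-y|,M\}^2$. This loss lies in $[0,M^2]$ and is $2M$-Lipschitz in the value $f(x,d)$. For each $f\in\cF$ the truncation is almost surely inactive, so $P\ell_f=\cR(f)$. By Step~1, $P_n\ell_{\hat f}\le\cR_n(\hat f)\le\cR_n(g)=P_n\ell_g$ almost surely, and therefore
\[
\cR(\hat f)-\cR(g)\le\Phi:=\Bigl[\sup_{f\in\cF_\alpha}(P-P_n)\ell_f\Bigr]-(P-P_n)\ell_g .
\]
The last term has mean zero. Symmetrization and contraction, whose standard proofs are recalled in Appendix~\ref{app:standard}, give
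\begin{equation}\label{eq:standard}
\Ex\Phi=\Ex\sup_{f\in\cF_\alpha}(P-P_n)\ell_f\le4M\,\Rad(\cF_\alpha).
\end{equation}
Changing one observation changes $\Phi$ by at most $2M^2/n$. McDiarmid's inequality now yields $\Phi\le S_n$ with probability at least $1-\delta$, which proves (i).

\medskip
\textbf{Step 3: bounding the fairness bias.}
The values $g_\alpha(x,\cdot)$ lie between $\alpha\max_j\mu_j(x)$ and $\max_j\mu_j(x)$, so $g_\alpha$ is $\alpha$-fair. It is solvent because $g_\alpha(x,d_k)\ge\mu_k(x)$. For almost every $x$ and all $k$,
\begin{equation}\label{eq:floor-error}
0\le g_\alpha(x,d_k)-\mu_k(x)=\Bigl(\alpha\max_j\mu_j(x)-\mu_k(x)\Bigr)_+\le b_\alpha .
\end{equation}
Thus $\cR(g_\alpha)-\cR(\mu_D)\le b_\alpha^2$ by~\eqref{eq:pythagoras}, and (ii) follows from (i) with $g=g_\alpha$.
\end{proof}

\subsection{Corollary~\ref{cor:original} Proof}

\begin{proof}
The slack is at least $M\epsilon_p+\epsilon_\mu$, and $S_n$ is at most the sum of the first two terms on the right of~\eqref{eq:original}. By~\eqref{eq:compare}, both $b_\alpha^2$ and $(b_\alpha/\alpha)^2$ are at most the third term. Case (a) therefore follows from Theorem~\ref{thm:main}(i) with $g=f^*$, and case (b) with $g_\alpha\in\cF$ follows from Theorem~\ref{thm:main}(ii).

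Suppose instead that $\tilde g_\alpha\in\cF$. Fix $x$, and put $m=\min_j\mu_j(x)$ and $\lambda=\sum_jc_j(x)p_{j|x}\ge0$. By~\eqref{eq:cap}, the values $\tilde g_\alpha(x,\cdot)$ lie in $[m+\lambda,\,m/\alpha+\lambda]$ and the solvency margin is zero. Hence $\tilde g_\alpha\in\cF_{\alpha,IS}$. For almost every $x$, both $c_k(x)$ and $\lambda$ lie in $[0,b_\alpha/\alpha]$, so $|\tilde g_\alpha(x,d_k)-\mu_k(x)|=|\lambda-c_k(x)|\le b_\alpha/\alpha$. Now apply~\eqref{eq:pythagoras} and Theorem~\ref{thm:main}(i) with $g=\tilde g_\alpha$.
\end{proof}

\subsection{Inequality~\eqref{eq:standard} Proof}\label{app:standard}

We include the textbook argument \citep[Chapter~26]{shalev2014} to keep the paper self-contained. All suprema are over $\cF_\alpha$.

\begin{proof}
Let $Z_1',\dots,Z_n'$ be an independent copy of the sample. By Jensen's inequality, and because $Z_i$ and $Z_i'$ can be swapped without changing the joint law,
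\[
\Ex\sup_f(P-P_n)\ell_f
\le\Ex\sup_f\frac1n\sum_i\sigma_i\bigl(\ell_f(Z_i')-\ell_f(Z_i)\bigr)
\le\frac2n\,\Ex\sup_f\sum_i\sigma_i\ell_f(Z_i).
\]
Condition on the sample and on all signs except $\sigma_i$. Let $A_f$ be the sum of the other terms, and put $u_f=\ell_f(Z_i)$ and $v_f=2Mf(X_i,D_i)$. Since $|u_f-u_h|\le|v_f-v_h|$,
\begin{align*}
2\,\Ex_{\sigma_i}\sup_f(A_f+\sigma_iu_f)
&=\sup_{f,h}\,(A_f+A_h+u_f-u_h)\\
&\le\sup_{f,h}\,\bigl(A_f+A_h+|v_f-v_h|\bigr)
=2\,\Ex_{\sigma_i}\sup_f(A_f+\sigma_iv_f),
\end{align*}
where the last equality uses the symmetry between $f$ and $h$. Replacing $\ell_f(Z_i)$ by $2Mf(X_i,D_i)$ for $i=1,\dots,n$ in turn gives~\eqref{eq:standard}.
\end{proof}

\end{document}
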